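# How Persistent Is Hidden-Layer Excitation? A Two-Thirds Law for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nar and Sastry proposed to keep a neural network persistently excited by adding worst-case perturbations of fixed size to every layer during training. A ReLU network can weaken such perturbations without changing its function, simply by rescaling its weights. In this work, we ask how fast training does this. We show that for networks of any depth and width, trained on any data to a loss below that of the best constant, the parameters diverge and the excitation of the last hidden layer fades polynomially on average. The excitation is nevertheless never integrable: with $m$ hidden layers, its integral up to time $t$ is at least of order $t^{(2/3)^m}$. This exponent is optimal. For deep linear networks with Euclidean perturbations we obtain the exact asymptotics, constants included. The squared norm of layer $j$ grows like $t^{(2/3)^j}$, its excitation decays like $t^{-1+(2/3)^j}$, and every weight matrix becomes rank one after normalization. The method thus produces the low-dimensional hidden signals that it was designed to compensate for. For Gaussian noise injection in linear networks, the same law holds with $1/2$ in place of $2/3$.

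## 1 Introduction

A learning algorithm can estimate a parameter only while some signal keeps acting on it. Nar and Sastry (2019) argued that the hidden layers of a neural network lose such signals during training. They showed that both weight decay and the cross-entropy loss drive deep linear networks to rank one. As a remedy, their Algorithm 1 adds a bounded perturbation to the input of every layer, and fits both the largest and the smallest resulting output to the target.

They pair this method with the squared-error loss, because the cross-entropy loss would make the hidden signals outgrow any bounded perturbation. This leaves a question: **with the squared-error loss, does the injected excitation persist?**

### 1.1 Attenuation by Rescaling

Multiply one layer of a ReLU network by ten and divide the next layer by ten. The function is unchanged, but the perturbation between the two layers has become ten times weaker. The smallest achievable loss therefore does not depend on the size of the hidden perturbations. Their long-run effect is decided by the training dynamics, which perform this rescaling at some speed.

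A heuristic calculation suggests the speed. Consider a chain of scalar weights $g_1,\dots,g_m$, followed by an output weight that keeps the overall gain fixed. The perturbation after layer $j$ costs about $1/(g_1\cdots g_j)$. If each layer is driven mainly by its own perturbation, then

$$\dot g_j\approx \frac{1}{g_1\cdots g_{j-1}\,g_j^2}.$$

Substituting $g_j=t^{\alpha_j}$ gives $3\alpha_j=1-\alpha_1-\dots-\alpha_{j-1}$, and hence $\alpha_j=\frac12(\frac23)^j$.

| Hidden layer | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Norm of the weights | $t^{1/3}$ | $t^{2/9}$ | $t^{4/27}$ | $t^{8/81}$ |
| Excitation | $t^{-1/3}$ | $t^{-5/9}$ | $t^{-19/27}$ | $t^{-65/81}$ |

The decay approaches the integrability threshold $1/t$ as the depth increases, but never reaches it. We prove that this table is exact for linear networks of every width, and that nonlinear networks cannot lose their excitation faster in the cumulative sense.

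### 1.2 Our Contributions and Outline

Section 2 describes the training dynamics and defines the excitation delivered to a layer.

Section 3 treats ReLU networks with arbitrary data, widths and biases. It proves the lower bound $t^{(2/3)^j}$ on the cumulative excitation from layer $j$ onward, together with a polynomial upper bound for the last hidden layer.

Section 4 gives the exact asymptotics for deep linear networks and deduces that the exponents of Section 3 are optimal. It also gives two conditions under which a nonlinear network follows the same law.

Section 5 discusses the limitations and earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2 Training with Perturbations in Every Layer

### 2.1 The Gradient Flow

Let $\sigma(z)=\max(z,az)$ with $a\in[0,1]$. This covers ReLU, leaky ReLU and linear activations. The perturbed network has $m\ge1$ hidden layers:

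$$h_0=x,\qquad h_j=\sigma\big(W_j(h_{j-1}+d_{j-1})+b_j\big),\qquad f(x;d)=w^\top(h_m+d_m)+b .$$

The vector $\theta$ collects the parameters. Any of the biases may be omitted. The perturbations satisfy $\|d_j\|_q\le\epsilon_j$, where $q\ge1$ is rational or infinite, $\epsilon_0\ge0$, and $\epsilon_1,\dots,\epsilon_m>0$. Norms without a subscript are Euclidean or Frobenius.

Given data $(x_i,y_i)_{i=1}^N$, let $f_i^+$ and $f_i^-$ be the maximum and the minimum of $f(x_i;d)$ over $d$. The objective of Nar and Sastry is

$$\ell(\theta)=\frac1{2N}\sum_{i=1}^N\big[(f_i^+-y_i)^2+(f_i^--y_i)^2\big].$$

We study its continuous-time gradient descent. This means any locally absolutely continuous curve satisfying, for almost every $t\ge0$,

$$\dot\theta=-\frac1N\sum_{i}\sum_{\pm}(f_i^\pm-y_i)\,\xi_i^\pm,\qquad \xi_i^\pm(t)\in\partial f_i^\pm(\theta(t)), \tag{1}$$

where $\partial$ is the Clarke subdifferential and the selections $\xi_i^\pm$ are measurable.

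Let $\ell_0$ be the smallest loss of a network with $w=0$, that is, the loss of the best available constant. Our standing assumption is

$$\ell(\theta(0))<\ell_0. \tag{2}$$

It says that the network has learned something. It places no restriction on the scale or balance of the layers, and the data need not be realizable.

### 2.2 The Excitation of a Layer

The average half-width of the output intervals is $r=\frac1{2N}\sum_i(f_i^+-f_i^-)$. We define the **excitation of layer $j$** as its marginal contribution to this width:

$$s_j=\epsilon_j\,\frac{\partial r}{\partial\epsilon_j},\qquad j=1,\dots,m.$$

At points of nondifferentiability, $s_j$ is computed from the subgradients used in (1); see (7). For the last hidden layer the formula is explicit: $s_m=\epsilon_m\|w\|_{q'}$, where $q'$ is the conjugate exponent.

The integral of $s_j$ has a direct meaning. Put $\rho_j^2=\|W_j\|^2+\|b_j\|^2$ and $W_{m+1}=w^\top$. Without hidden perturbations, the flow conserves $\rho_j^2-\|W_{j+1}\|^2$. With them, this quantity moves at a rate of at most a constant times $s_j$. An integrable excitation could therefore shift it only by a bounded amount.

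## 3 Bounds on the Excitation of ReLU Networks

Throughout, $c$ and $C$ denote positive constants that may depend on the trajectory but not on $t$. We write $u\asymp v$ for $cv\le u\le Cv$, and $u\sim v$ for $u/v\to1$.

**Theorem 1.** *Every solution of (1) that satisfies (2) has the following properties, for all sufficiently large $t$.*

1. *For each $j=1,\dots,m$,*
$$\int_0^t(s_j+\dots+s_m)\,dt'\ \ge\ c\,t^{(2/3)^j}.$$
2. *The parameters diverge, $\|\theta(t)\|\to\infty$, and there is $\nu>0$ such that $\int_0^t s_m^2\,dt'\le Ct^{1-2\nu}$. In particular,*
$$c\,t^{(2/3)^m}\ \le\ \int_0^t s_m\,dt'\ \le\ C\,t^{1-\nu}.$$
3. *If the network has no biases and $\epsilon_0>0$, then $\|W_m(t)\|^2\ge c\,t^{(2/3)^m}$.*

**Proof** See Appendix A. ∎

Theorem 1 has three consequences.

1. The classical definition of persistency requires the energy of a signal on every window of some fixed length to be bounded below (Sastry and Bodson, 1989). This would make $\int_0^ts_m^2$ grow linearly. The signal $s_m$ therefore fails the classical condition on every trajectory satisfying (2).
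2. A weaker form of persistency always holds, since $\int_0^\infty s_m=\infty$. The reason is that a layer can grow only by receiving excitation, so the attenuation slows itself down.
3. The squared-error loss does not keep the parameters bounded. The proof also shows that $\ell$ has no stationary point with $w\ne0$.

## 4 Exact Rates

### 4.1 Deep Linear Networks

Now let $\sigma$ be the identity, omit the biases, and take $q=2$ and $\epsilon_0>0$. Define

$$\beta_m=w,\qquad \beta_{j-1}=W_j^\top\beta_j,\qquad Q(\beta)=\frac1N\sum_i(\beta^\top x_i-y_i)^2 .$$

The network computes $x\mapsto\beta_0^\top x$. We have $f_i^\pm=\beta_0^\top x_i\pm\sum_{j=0}^m\epsilon_j\|\beta_j\|$, so $s_j=\epsilon_j\|\beta_j\|$. The objective is the case $\kappa=1$ of

$$\ell(\theta)=Q(\beta_0)+\Big(\sum_{j=0}^m\epsilon_j^\kappa\|\beta_j\|^\kappa\Big)^{2/\kappa},\qquad \kappa\ge1. \tag{3}$$

The case $\kappa=2$ is the expected squared error under independent Gaussian perturbations $d_j\sim\mathcal N(0,\epsilon_j^2I)$. We treat all $\kappa\ge1$ together.

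Let $\beta^*$ be the minimizer of $Q(\beta)+\epsilon_0^2\|\beta\|^2$. This ridge estimator is what the input perturbation alone would select. Define

$$\alpha_j=\frac12\Big(\frac2{2+\kappa}\Big)^j,\qquad \gamma_j=1-2\alpha_j,\qquad c_j^{\,2+\kappa}=\frac{2\,\epsilon_0^{2-\kappa}\,\epsilon_j^\kappa\,\|\beta^*\|^2}{\alpha_j\,(c_1\cdots c_{j-1})^\kappa}. \tag{4}$$

**Theorem 2.** *Consider the gradient flow of (3), with arbitrary widths and data, from any initialization with $\ell(\theta(0))<Q(0)$. Then $\beta_0(t)\to\beta^*$, and for every $j=1,\dots,m$,*

$$\|W_j(t)\|\sim c_j\,t^{\alpha_j},\qquad \|\beta_j(t)\|\sim\frac{\|\beta^*\|}{c_1\cdots c_j}\;t^{-\gamma_j/\kappa}.$$

*Moreover, with $u_j=\beta_j/\|\beta_j\|$ and $g_j=\|\beta_{j-1}\|/\|\beta_j\|$, we have $g_j\sim c_jt^{\alpha_j}$ and*

$$\big\|W_j-g_j\,u_ju_{j-1}^\top\big\|=O(t^\delta)\qquad\text{for every }\delta>0 .$$

**Proof** See Appendix B. ∎

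For $\kappa=1$, this is the table in Section 1.1. For Gaussian noise, the growth exponents are $\frac14,\frac18,\frac1{16},\dots$. We note three further points.

1. The constants $c_j$ do not depend on the widths or the initialization. Assigning different radii to different layers changes these constants but none of the exponents.
2. The hidden perturbations have no effect on the limiting predictor.
3. The hidden perturbations determine the representation. Each $W_j$ has one singular value that grows polynomially, while the others grow more slowly than any power of $t$. After normalization, the unperturbed signal in every hidden layer becomes one-dimensional and carries only $\beta^{*\top}x$.

The difficulty in Theorem 2 is that the cost of a deep layer is negligible compared with the cost of the first layer. Convergence of the loss to leading order therefore says nothing about the deeper layers. The proof removes the contributions of the layers from the loss one at a time. At each stage it shows that the remainder decays quickly enough to expose the next layer.

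**Corollary 1.** *For every depth, there is a ReLU network and an open set of initializations for which the lower bounds in Theorem 1 are all attained up to constants.*

**Proof** See Appendix C. ∎

### 4.2 Nonlinear Networks

The next result is conditional. It shows that the same exponents govern a nonlinear network if two things hold: the product of the layer norms stays bounded, and the targets stay strictly inside the output intervals.

**Theorem 3.** *In the setting of Theorem 1, assume that $b_2,\dots,b_m$ are omitted. Assume also that for all large $t$ and all $i$,*

$$\|w\|\,\rho_1\cdots\rho_m\le C,\qquad f_i^-+c\le y_i\le f_i^+-c .$$

*Then $\rho_j^2\asymp t^{(2/3)^j}$ and $s_j\asymp t^{-1+(2/3)^j}$ for every $j$ and almost every large $t$.*

**Proof** See Appendix C. ∎

## 5 Discussion

### 5.1 Scope of the Results

Our rates concern continuous time with exactly computed worst-case perturbations. We do not analyze fixed step sizes, for which the growth of the curvature will eventually matter.

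The exact asymptotics are proved for linear networks with Euclidean perturbations. For the $\ell_\infty$ balls used in the experiments of Nar and Sastry, we prove Theorems 1 and 3 but no analogue of Theorem 2. The exponent $\nu$ in Theorem 1 is not explicit.

The results do not contradict the benefits observed over a finite training run. They show that the effective strength of the perturbations depends on the length of the run. If the radius at layer $j$ is made proportional to $\|h_j\|$, rescaling leaves the loss unchanged and this mechanism disappears. Nar and Sastry suggest multiplicative perturbations for the cross-entropy loss, and our results give a reason to consider them for the squared-error loss as well.

### 5.2 Related Works

Three lines of work are closest to ours.

**1. Perturbing hidden layers.** It is known that a network can defeat additive noise by enlarging its activations (Goodfellow et al., 2016, Section 7.12). The all-layer margin of Wei and Ma (2020) scales each perturbation by the norm of a hidden signal. Poole et al. (2014) and Camuto et al. (2020) derive the regularizers induced by activation noise, and the latter argue that layers nearer the output acquire smaller Jacobians. Sridhar et al. (2021) pursue persistency of excitation through the choice of learning rate. To our knowledge, no earlier work gives a rate at which training attenuates hidden perturbations, or shows that this rate is limited.

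**2. Balance between layers.** The conservation laws of unperturbed training are due to Arora et al. (2018) and Du et al. (2018). Ginsburg (2020) and Ziyin et al. (2024) study how noise and discrete steps move the conserved quantities toward an equilibrium. We use the same rescaling symmetry. In our setting there is no equilibrium, and the layers separate onto different powers of $t$.

**3. Divergence and alignment.** Ji and Telgarsky (2019) prove rank-one alignment for classification losses, where all layers have asymptotically equal norms. For regression, Yun et al. (2021) obtain it in the limit of small initialization. Theorem 2 gives alignment in regression at every initialization scale, with a separate exact rate for each layer. Bounding the decrease of the loss by the radial part of the gradient is a technique from the margin analysis of Lyu and Li (2020). Our Lemma 2 is a nonsmooth version of a gradient inequality at infinity of the kind proved by D'Acunto and Grandjean (2005).

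## 6 Conclusion

We determined how quickly gradient flow weakens perturbations injected into the hidden layers. The excitation of the last hidden layer fades on average, but it is never integrable. The smallest possible exponent of the cumulative excitation is multiplied by $2/3$ with each additional layer. Deep linear networks attain this bound, and the excitation they receive drives every layer to rank one.

## Appendix A. Proof of Theorem 1

The functions $f_i^\pm$ are locally Lipschitz and semialgebraic. For any such function $F$ and any absolutely continuous curve $\omega$, the following chain rule holds at almost every time (Davis et al., 2020, Theorem 5.8):

$$(F\circ\omega)'=\langle\xi,\omega'\rangle\qquad\text{for all }\xi\in\partial F(\omega).$$

Hence $\dot\ell=-\|\dot\theta\|^2$ along (1). By the Cauchy–Schwarz inequality,

$$\|\theta(t')-\theta(t)\|^2\le(t'-t)\big(\ell(\theta(t))-\ell(\theta(t'))\big)\qquad(t\le t'). \tag{5}$$

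In particular, solutions cannot blow up in finite time.

For a vector $\xi$ in parameter space, with blocks $\xi_{W_j}$ and $\xi_{b_j}$, put

$$D_j(\xi)=\langle\xi_{W_{j+1}},W_{j+1}\rangle-\langle\xi_{W_j},W_j\rangle-\langle\xi_{b_j},b_j\rangle .$$

Dividing $(W_j,b_j)$ by $\lambda>0$ and multiplying $W_{j+1}$ by $\lambda$ has the same effect on $f_i^\pm$ as multiplying $\epsilon_j$ by $\lambda$. Therefore, wherever $F=\pm f_i^\pm$ is differentiable in $\theta$,

$$D_j(\nabla F)=\epsilon_j\,\partial F/\partial\epsilon_j . \tag{6}$$

The general definition of the excitation along (1) is accordingly

$$s_j=\frac1{2N}\sum_i\big[D_j(\xi_i^+)-D_j(\xi_i^-)\big]. \tag{7}$$

**Lemma 1.** *Let $F$ be $f_i^+$ or $-f_i^-$, and let $\xi\in\partial F(\theta)$. With $C$ independent of $\theta$:*

*(a) $D_j(\xi)\ge0$ for all $j$, and $D_m(\xi)=\epsilon_m\|w\|_{q'}$.*

*(b) $D_{j-1}(\xi)\le C\rho_jD_j(\xi)$ for $2\le j\le m$.*

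*(c) $|f_i^\pm-b|\le C\sum_{j=1}^m(1+\rho_j)D_j(\xi)$.*

**Proof** These statements are preserved under limits of $(\theta,\xi)$ and under convex combinations of $\xi$. We may therefore assume that $\xi=\nabla F(\theta)$ and use (6).

The function $F$ is a maximum over $d$, so it is nondecreasing in each radius. It depends on $\epsilon_m$ only through the additive term $\epsilon_m\|w\|_{q'}$. This proves (a).

Suppose $\|d_{j-1}\|_q\le(1+\delta)\epsilon_{j-1}$. Replacing $d_{j-1}$ by $d_{j-1}/(1+\delta)$ changes $h_j$ by at most $C\rho_j\delta$, and this change can be absorbed into $d_j$. So multiplying $\epsilon_{j-1}$ by $1+\delta$ increases $F$ by no more than multiplying $\epsilon_j$ by $1+C\rho_j\delta$ does. Differentiating at $\delta=0^+$ proves (b).

In the same way, multiplying $b_j$ by $1\pm\delta$ changes $h_j$ by at most $C\rho_j\delta$, and multiplying $W_1$ by $1\pm\delta$ changes $h_1$ by at most $C\rho_1\delta$. Hence

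$$|\langle\xi_{b_j},b_j\rangle|\le C\rho_jD_j(\xi),\qquad|\langle\xi_{W_1},W_1\rangle|\le C\rho_1D_1(\xi).$$

Since $f_i^\pm-b$ is positively homogeneous in $w$, we have $|f_i^\pm-b|=|\langle\xi_w,w\rangle|$. Summing the definitions of the $D_j$ gives

$$\langle\xi_w,w\rangle=\langle\xi_{W_1},W_1\rangle+\sum_j\big(\langle\xi_{b_j},b_j\rangle+D_j(\xi)\big),$$

and (c) follows. ∎

Let $\mathcal G(\theta)$ be the set of all vectors $\frac1N\sum_{i,\pm}(f_i^\pm-y_i)\xi_i^\pm$ with $\xi_i^\pm\in\partial f_i^\pm(\theta)$. Let $\mu(\theta)$ be the smallest norm of an element of $\mathcal G(\theta)$.

**Lemma 2.** *For each $\ell_\infty\in\mathbb R$ there is $\lambda>0$ such that $\|\theta\|\,\mu(\theta)\ge\lambda(\ell(\theta)-\ell_\infty)$ whenever $\|\theta\|>1/\lambda$ and $0<\ell(\theta)-\ell_\infty<\lambda$.*

**Proof** Suppose not. The function $\mu$ is semialgebraic, so semialgebraic choice gives a semialgebraic curve $\omega(u)$, $u\ge1$, with

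$$\|\omega\|>u,\qquad 0<\phi:=\ell(\omega)-\ell_\infty<1/u,\qquad \|\omega\|\,\mu(\omega)<\phi/u .$$

Semialgebraic functions of one variable have Puiseux expansions at infinity, which can be differentiated termwise (see Bochnak et al., 1998). Thus $u|\phi'|/\phi$ has a positive limit, and $\|\omega'\|/\|\omega\|=O(1/u)$.

The chain rule gives $|\phi'|\le\mu(\omega)\|\omega'\|$ almost everywhere. Hence $u|\phi'|/\phi\le\|\omega'\|/\|\omega\|\to0$, a contradiction. ∎

**Proof of Theorem 1.** Since $\ell$ is nonincreasing, the residuals $f_i^\pm-y_i$ are bounded. We have $\ell\ge r^2$ and $r\ge s_m$, so $w$ is bounded as well. The triangle inequality gives

$$\max_{i,\pm}|f_i^\pm-b|\ge\sqrt{\ell_0}-\sqrt{\ell(\theta(0))}>0. \tag{8}$$

Lemma 1 now yields

$$c\le\sum_j(1+\rho_j)s_j,\qquad s_{j-1}\le C\rho_js_j. \tag{9}$$

From (1),

$$\frac d{dt}\big(\rho_j^2-\|W_{j+1}\|^2\big)=-2D_j(\dot\theta)=\frac2N\sum_{i,\pm}(f_i^\pm-y_i)D_j(\xi_i^\pm). \tag{10}$$

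The right side is at most $Cs_j$ in absolute value. For $j=m$ it equals $4rs_m$, so

$$\frac d{dt}\big(\rho_m^2-\|w\|^2\big)=4rs_m\ge4s_m^2. \tag{11}$$

The same calculation shows that $0\notin\mathcal G(\theta)$ whenever $w\neq0$.

*Part 1.* Put $E_j=s_j+\dots+s_m$ and $I_j=1+\int_0^tE_j$. Integrate (10) and work down from $j=m$, using $\|W_{j+1}\|\le\rho_{j+1}$ and the boundedness of $w$. This gives $1+\rho_j\le CI_j^{1/2}$. Since $I_j\le I_1$, the inequalities (9) become

$$c\le I_1^{1/2}E_1,\qquad E_{j-1}\le CI_j^{1/2}E_j. \tag{12}$$

Because $\dot I_j=E_j$, integration gives $I_1^{3/2}\ge ct$ and $I_{j-1}\le CI_j^{3/2}$. By induction, $I_j\ge ct^{(2/3)^j}$.

*Part 2.* Suppose that $\theta(t)$ returns to a ball at arbitrarily large times. Its speed is bounded on the ball of twice the radius, so it spends infinite time in that larger ball. There, (9) gives $s_m\ge c$. By (11), the nondecreasing quantity $\rho_m^2-\|w\|^2$ then tends to infinity. This contradicts the returns, so $\|\theta(t)\|\to\infty$.

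Let $\ell_\infty=\lim\ell(\theta(t))$ and $\phi(t)=\ell(\theta(t))-\ell_\infty$. The trajectory is not eventually constant, so $\phi>0$. For large $t$, Lemma 2 gives

$$-\dot\phi=\|\dot\theta\|^2\ge\lambda\phi\,\|\dot\theta\|/\|\theta\| .$$

Thus $\phi\|\theta\|^\lambda$ is eventually nonincreasing, and $\phi\le C\|\theta\|^{-\lambda}$.

For large $k$, let $t_k$ be the first time at which $\|\theta\|=2^k$. By (5),

$$4^k\le t_{k+1}\,\phi(t_k)\le Ct_{k+1}2^{-\lambda k}.$$

Hence $\|\theta(t)\|\le Ct^{1/(2+\lambda)}$. Integrating (11) gives $\int_0^ts_m^2\le Ct^{2/(2+\lambda)}$, which is the claim with $1-2\nu=2/(2+\lambda)$. The upper bound on $\int_0^ts_m$ follows from the Cauchy–Schwarz inequality.

*Part 3.* Choose $\delta\in(0,1]$ with $\delta\|x_i\|_q\le\epsilon_0$ for all $i$. Without biases, the perturbations $d_0=\pm\delta x_i$ multiply $f(x_i;0)$ by $1\pm\delta$. Therefore $f_i^+-f_i^-\ge2\delta|f(x_i;0)|$, and so $|f_i^\pm|\le C(f_i^+-f_i^-)$. By (8), $r\ge c$. The claim now follows from (11) and Part 1. ∎

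## Appendix B. Proof of Theorem 2

Since $Q(\beta_0)\le\ell(\theta(0))<Q(0)$, the vector $\beta_0$ stays away from zero. Hence all $\beta_j$ are nonzero and the flow is smooth. All $\beta_j$ are bounded, by (3). The flow exists for all time, by (5).

For $1\le j\le m$, define

$$p_j=\Big(\frac{\epsilon_j}{g_1\cdots g_j}\Big)^\kappa=\Big(\frac{\epsilon_j\|\beta_j\|}{\|\beta_0\|}\Big)^\kappa,\qquad P_j=p_j+\dots+p_m,$$

and put $p_0=\epsilon_0^\kappa$ and $P_{m+1}=0$. These quantities are bounded, and $\ell=F(\beta_0,P_1)$, where

$$F(\beta,e)=Q(\beta)+(\epsilon_0^\kappa+e)^{2/\kappa}\|\beta\|^2 .$$

Let $\beta(e)$ be the minimizer of $F(\cdot,e)$ and $\psi(e)$ the minimum value. Both are smooth for $e\ge0$. The inequality $Q(\beta_0)<Q(0)$ forces $\sum_iy_ix_i\ne0$, so $\beta(e)\ne0$ and $\psi'(e)=\partial_eF(\beta(e),e)>0$. Put

$$G=\nabla_\beta F(\beta_0,P_1),\qquad \tau=\partial_eF(\beta_0,P_1),\qquad \Delta=\ell-\psi(P_1),\qquad\tau^*=\psi'(0).$$

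The function $F(\cdot,e)$ is quadratic, with Hessian bounded above and below for bounded $e$. Therefore

$$\Delta\asymp\|G\|^2\asymp\|\beta_0-\beta(P_1)\|^2,\qquad \tau\asymp1,\qquad |\tau-\psi'(P_1)|\le C\sqrt\Delta. \tag{13}$$

Let $a_j=(\epsilon_j/(c_1\cdots c_j))^\kappa$ and $\gamma_0=0$. Since $\kappa\tau^*=2\epsilon_0^{2-\kappa}\|\beta^*\|^2$, the definitions (4) give

$$\alpha_jc_j^2=\kappa\tau^*a_j,\qquad\gamma_j=\kappa(\alpha_1+\dots+\alpha_j),\qquad1-\gamma_{j-1}=(2+\kappa)\alpha_j. \tag{14}$$

Fix $K\ge(m+1)\sup_t\|w\|^2$, and define

$$R_j^2=\|W_j\|^2-\|w\|^2+2K .$$

Note that $R_j^2\ge g_j^2+K$.

**Lemma 3.** *Along the flow,*

$$\frac{d}{dt}R_j^2=2\kappa\tau P_j,\qquad -\dot\ell\ \ge\ \frac{c\,\Delta}{R_1^2}+\sum_{j=1}^m\frac{(\kappa\tau P_j)^2}{g_j^2+K}.$$

*Moreover, $P_1\to0$, $\Delta\to0$, $\beta_0\to\beta^*$, $\tau\to\tau^*$, and $R_1^2=o(t)$.*

**Proof** Scaling $W_j$ scales $\beta_0$ and $g_j$, and leaves the other gains fixed. Scaling $w$ scales $\beta_0$ and leaves all the gains fixed. With $\eta=\langle G,\beta_0\rangle$, this gives

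$$\langle\nabla_{W_j}\ell,W_j\rangle=\eta-\kappa\tau P_j,\qquad\langle\nabla_w\ell,w\rangle=\eta .$$

The formula for the derivative of $R_j^2$ follows.

The loss depends on $W_j$ only through $\beta_{j-1}=W_j^\top\beta_j$. Hence $\nabla_{W_j}\ell=\beta_jz_j^\top$ for some vector $z_j$, and $\langle z_j,\beta_{j-1}\rangle=\eta-\kappa\tau P_j$. It follows that

$$\|\nabla_{W_j}\ell\|^2\ge(\eta-\kappa\tau P_j)^2/g_j^2 .$$

For $j=1$, the difference $z_1-G$ is parallel to $\beta_0$. The component of $z_1$ orthogonal to $\beta_0$ therefore adds $(\|\beta_0\|^2\|G\|^2-\eta^2)/g_1^2$ to this bound.

Finally, $\|\nabla_w\ell\|^2\ge(m+1)\eta^2/K$. Add one copy of $\eta^2/K$ to each of the $m$ radial terms, and use

$$\frac{(\eta-A)^2}{g^2}+\frac{\eta^2}{K}\ge\frac{A^2}{g^2+K}.$$

Add the last copy to the orthogonal term. The sum is at least $\|\beta_0\|^2\|G\|^2/(g_1^2+K)$, which is at least $c\Delta/R_1^2$ by (13). This proves the inequality.

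Since $R_1^2\le C(1+t)$, we obtain $-\dot\ell\ge c(\Delta+P_1^2)/(1+t)$. The quantity $\ell-\psi(0)\asymp\Delta+P_1$ is nonincreasing. If its limit were positive, $\ell$ would tend to $-\infty$. So $\Delta+P_1\to0$, and the remaining claims follow. ∎

We will prove the following statement by induction on $j$:

$$R_j\sim g_j\sim c_jt^{\alpha_j},\qquad P_j\sim p_j\sim a_jt^{-\gamma_j}. \tag{H$_j$}$$

To remove the earlier layers from the loss, define

$$\bar p_l=\Big(\frac{\epsilon_l}{R_1\cdots R_l}\Big)^\kappa\le p_l,\qquad \chi_l=\log\frac{R_l}{g_l}\ge0 .$$

For a fixed $j\in\{1,\dots,m+1\}$, put

$$e=\sum_{l<j}\bar p_l,\qquad\Gamma=\sum_{l<j}(p_l-\bar p_l),\qquad Z=\ell-\psi(e),\qquad\mathcal D=\sum_{l\ge j}\frac{(\kappa\tau P_l)^2}{g_l^2+K}.$$

Here and below, layer indices start at $1$. Since $P_1=e+\Gamma+P_j\to0$, we have

$$Z=\Delta+(\tau^*+o(1))(\Gamma+P_j). \tag{15}$$

The quantities $\Delta$, $\Gamma$ and $P_j$ are nonnegative, so each is $O(Z)$.

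**Lemma 4.** *Let $1\le j\le m+1$, and assume $(\mathrm H_l)$ for all $l<j$. Then*

$$t\dot Z\le-(1-o(1))Z+(1-\gamma_{j-1})\tau^*P_j-t\mathcal D+O(1/t).$$

**Proof** For $l<j$, the hypothesis and (14) give $\chi_l\to0$ and

$$k_l:=\dot R_l/R_l=\kappa\tau P_l/R_l^2\sim\alpha_l/t .$$

We have $p_i-\bar p_i=(1+o(1))\,\kappa p_i(\chi_1+\dots+\chi_i)$ for $i<j$. Also $p_i=o(p_l)$ for $l<i<j$. Therefore

$$\Gamma=(1+o(1))\sum_{l<j}\kappa\chi_lp_l. \tag{16}$$

Write $\bar P_l=\bar p_l+\dots+\bar p_{j-1}$, so that $-\dot e=\sum_{l<j}\kappa k_l\bar P_l$. By Lemma 3,

$$\dot Z\le-\frac{c\Delta}{R_1^2}-\mathcal D-\sum_{l<j}\kappa k_l\Big[\tau P_l\frac{R_l^2}{g_l^2+K}-\psi'(e)\bar P_l\Big].$$

The inequality $u-1\ge\log u$ gives $R_l^2/(g_l^2+K)-1\ge2\chi_l-K/g_l^2$. The bracket is therefore at least

$$\tau P_l\Big(2\chi_l-\frac K{g_l^2}\Big)+\tau(P_l-\bar P_l)-|\tau-\psi'(e)|\,\bar P_l .$$

We multiply each of these three terms by $\kappa k_l$ and sum over $l<j$. If $j=1$, all the sums are empty.

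*First term.* Since $P_l/g_l^2=O(1/t)$, its contribution is

$$\frac{\tau^*+o(1)}t\sum_{l<j}2\alpha_l\,\kappa\chi_lp_l-O(t^{-2}).$$

*Second term.* Exchanging the order of summation, its contribution is

$$\tau\sum_{i<j}\kappa(k_1+\dots+k_i)(p_i-\bar p_i)+\tau\kappa(k_1+\dots+k_{j-1})P_j\ \ge\ \frac{\tau^*-o(1)}t\Big(\sum_{l<j}\gamma_l\,\kappa\chi_lp_l+\gamma_{j-1}P_j\Big).$$

Now $2\alpha_l+\gamma_l=1$. By (16), the first two terms together contribute at least

$$\frac{\tau^*-o(1)}t(\Gamma+\gamma_{j-1}P_j)-O(t^{-2}).$$

*Third term.* By (13), $|\tau-\psi'(e)|\le C(\sqrt\Delta+\Gamma+P_j)$. The magnitude of its contribution is thus at most

$$\frac{CP_1}t\big(\sqrt\Delta+\Gamma+P_j\big)\le\frac{c\Delta}{2R_1^2}+\frac{CR_1^2P_1^2}{t^2}+\frac{o(1)Z}t ,$$

where $c$ is the constant of Lemma 3. For $j\ge2$, hypothesis $(\mathrm H_1)$ gives $R_1^2P_1^2\asymp t^{2\alpha_1(1-\kappa)}=O(1)$, because $\kappa\ge1$.

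Finally, $c/(2R_1^2)\ge1/t$ for large $t$, since $R_1^2=o(t)$. Collecting the estimates gives

$$t\dot Z\le-\Delta-\tau^*\Gamma-\gamma_{j-1}\tau^*P_j-t\mathcal D+o(1)Z+O(1/t).$$

The lemma follows from (15). ∎

The next lemma bounds $\mathcal D$ without any information about the layers after $j$. Let $\hat g$ be the gain that layer $j$ would have if it carried all of $P_j$:

$$\hat g^\kappa=\frac{\epsilon_j^\kappa}{(g_1\cdots g_{j-1})^\kappa P_j}=g_j^\kappa\,\frac{p_j}{P_j}.$$

**Lemma 5.** *Let $1\le j\le m$, and assume $(\mathrm H_l)$ for all $l<j$. Then $\mathcal D\ge(1-o(1))(\kappa\tau^*P_j)^2/\hat g^2$.*

**Proof** We have $P_j=o(p_{j-1})$, by $(\mathrm H_{j-1})$ or, when $j=1$, by Lemma 3. Hence $\hat g^\kappa=(\epsilon_j/\epsilon_{j-1})^\kappa p_{j-1}/P_j\to\infty$. Fix $\delta\in(0,1)$. At each time, one of two cases holds.

If $p_j\ge(1-\delta)P_j$, then $g_j\le(1-\delta)^{-1/\kappa}\hat g$. The term $l=j$ of $\mathcal D$ is then at least $((1-\delta)^{2/\kappa}-o(1))(\kappa\tau^*P_j)^2/\hat g^2$.

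Otherwise, some $l>j$ has $p_l\ge\delta P_j/m$. Since $p_{l-1}\le P_j$, we get

$$g_l^\kappa=(\epsilon_l/\epsilon_{l-1})^\kappa\,p_{l-1}/p_l\le C/\delta .$$

The term $l$ of $\mathcal D$ is then at least $c_\delta P_j^2$ for some $c_\delta>0$. This exceeds the required bound for large $t$, because $\hat g\to\infty$.

Since $\delta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 2.** Let $j\le m$, and assume $(\mathrm H_l)$ for all $l<j$. Normalize by the predicted values:

$$\hat Z=\frac{Z}{\tau^*a_jt^{-\gamma_j}},\qquad\hat P=\frac{P_j}{a_jt^{-\gamma_j}},\qquad Y=\frac{R_j^2}{c_j^2t^{2\alpha_j}} .$$

Then $\hat g\sim c_jt^{\alpha_j}\hat P^{-1/\kappa}$. Lemmas 4 and 5, together with (14), give

$$t\,\frac{d\hat Z}{dt}\le-(2\alpha_j-o(1))\hat Z+(2+\kappa)\alpha_j\hat P-(\kappa-o(1))\alpha_j\hat P^{2+2/\kappa}+o(1).$$

The last error term is $O(t^{\gamma_j-1})$, which tends to zero because $\gamma_j<1$. Lemma 3 and (14) give

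$$t\,\frac{dY}{dt}=-2\alpha_jY+(2\alpha_j+o(1))\hat P .$$

Consequently, $V=\hat Z+\frac\kappa2Y$ satisfies

$$t\dot V\le-(2\alpha_j-o(1))V+\alpha_j\Big[(2+2\kappa+o(1))\hat P-(\kappa-o(1))\hat P^{2+2/\kappa}\Big]+o(1).$$

On $[0,\infty)$, the function $(2+2\kappa)u-\kappa u^{2+2/\kappa}$ has maximum $2+\kappa$, attained at $u=1$. The bracket is therefore at most $2+\kappa+o(1)$. Integrating in the variable $\log t$ gives

$$\limsup_{t\to\infty}V\le1+\frac\kappa2. \tag{17}$$

In the other direction, (15) and the inequalities $P_j\ge p_j\ge\bar p_j$ give

$$(1+o(1))\hat Z\ \ge\ \hat P\ \ge\ \frac{p_j}{a_jt^{-\gamma_j}}\ \ge\ (1-o(1))\,Y^{-\kappa/2}. \tag{18}$$

Thus $V\ge(1-o(1))Y^{-\kappa/2}+\frac\kappa2Y$. The function $Y^{-\kappa/2}+\frac\kappa2Y$ tends to infinity at both ends of $(0,\infty)$, and attains its minimum $1+\frac\kappa2$ only at $Y=1$. So (17) forces $Y\to1$, and then $\limsup\hat Z\le1$. Every member of (18) therefore tends to $1$.

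This gives the asymptotics of $R_j$, $P_j$ and $p_j$. That of $g_j$ follows from the definition of $p_j$. Hence $(\mathrm H_j)$ holds, and the induction is complete.

Since $\|W_j\|^2=R_j^2+O(1)$ and $\|\beta_j\|=\|\beta_0\|/(g_1\cdots g_j)$, the stated rates follow.

It remains to prove the alignment. Apply Lemma 4 with $j=m+1$, where $P_j=\mathcal D=0$. It reads $t\dot Z\le-(1-o(1))Z+O(1/t)$, so $Z=O(t^{\delta-1})$ for every $\delta>0$. By (15) and (16), $\chi_lp_l\le CZ$ for every $l$. Since $u_l^\top W_lu_{l-1}=g_l$ and $R_l^2/p_l\asymp t$,

$$\big\|W_l-g_lu_lu_{l-1}^\top\big\|^2=\|W_l\|^2-g_l^2\le R_l^2-g_l^2\le2\chi_lR_l^2\le CtZ=O(t^\delta).\qquad∎$$

## Appendix C. Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** Take a ReLU network of width one without biases, the single data point $x=y=1$, and $0<\epsilon_0<1/2$. In dimension one, all $\ell_q$ norms coincide. Initialize with positive weights and $\ell<1/2$. This is a nonempty open set: it contains $W_2=\dots=W_m=1$, $w=1/W_1$ for large $W_1$.

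The bound $\ell<1/2$ persists along the flow, and it implies $f^->0$. Suppose that the weights are nonnegative, and choose $d_j=-\epsilon_j$ for all $j$. If some weight were zero, or some unit inactive, the output would be nonpositive. Hence no weight reaches zero. By monotonicity in $d$, every unit is active under every admissible perturbation.

The trajectory is therefore a trajectory of the linear network. Theorem 2 with $\kappa=1$ gives $s_j\asymp t^{-1+(2/3)^j}$ and $\|W_m\|^2\asymp t^{(2/3)^m}$. ∎

**Proof of Theorem 3.** We use the notation of Appendix A. By Lemma 1(a) and the hypothesis on the targets, the right side of (10) is $\asymp s_j$ for large $t$.

Since $b_2,\dots,b_m$ are omitted, summing (10) over the layers $j,\dots,m$ telescopes to

$$\frac d{dt}\big(\rho_j^2-\|w\|^2\big)\asymp E_j .$$

Theorem 1 gives $I_j\to\infty$, and $w$ is bounded. Hence $\rho_j^2\asymp I_j$.

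By (12), $E_j\ge c(I_1\cdots I_j)^{-1/2}$. By (9) and the hypothesis on the norms,

$$s_l\le C\rho_{l+1}\cdots\rho_m\|w\|\le C/(\rho_1\cdots\rho_l).$$

Summing over $l\ge j$ gives the matching upper bound, so

$$\dot I_j=E_j\asymp(I_1\cdots I_j)^{-1/2}.$$

Suppose that $I_l\asymp t^{(2/3)^l}$ for all $l<j$. Then $I_j^{1/2}\dot I_j\asymp t^{-1+(2/3)^{j-1}}$, and integration gives $I_j\asymp t^{(2/3)^j}$. By induction this holds for all $j$, and therefore $E_j\asymp t^{-1+(2/3)^j}$.

Finally, put $E_{m+1}=0$. Since $E_{j+1}=o(E_j)$, the difference $s_j=E_j-E_{j+1}$ has the same order as $E_j$. ∎
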